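\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\qe{q_{EA}}
\def\A{{\cal A}}
\def\G{{\cal G}}
\def\E{{\mathbb E}}
\def\Id{{\rm Id}}

\title{On the Rare Samples that Dominate the Tail of the Averaged Overlap
Distribution in the Sherrington--Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the typical and the disorder averaged overlap distributions of the
Sherrington--Kirkpatrick model in zero field, just beyond the Edwards--Anderson
parameter. Simulations have suggested that they decay at the same exponential
rate. We prove that this fails at every temperature $0<T<T_c$. For all small
$\delta>0$, the annealed rate at $|q|=\qe+\delta$ is lower than the quenched
one by at least $c\,\delta^3$, which is a finite fraction of the quenched rate
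itself. The result holds for Gaussian and for $\pm1$ couplings, and for every
moment whose order exceeds the break point of the Parisi function. The proof
constructs exponentially rare samples that favor a pair of constrained replicas
without favoring the unconstrained system. It does not determine the exact
annealed rate.
\end{abstract}

\section{Introduction}

The free energy of the Sherrington--Kirkpatrick (SK) model has long been known
\cite{Pa,Gu,Ta}, and in zero field the limiting overlap distribution is now
also on firm ground. Below $T_c=1$ it fills an interval $[-\qe,\qe]$ and has an
atom at each end \cite{Lo,AL}. Larger overlaps have a probability that is
exponentially small in the number $N$ of spins, and much less has been
established about them.

Give $\sigma\in\{\pm1\}^N$ the weight
$\exp(\beta N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j)$, where $\beta=1/T$. Let
$P_{N,J}(q)$ be the probability that two independent configurations of the
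sample $J$ have overlap $q$. Along a sequence of possible overlaps $q_N\to q$,
and with a bar for the disorder average, define
$$
I_0(q)=-\lim_{N\to\infty}\frac1N\,\overline{\log P_{N,J}(q_N)},\qquad
I_s(q)=-\liminf_{N\to\infty}\frac1{sN}\log\overline{P_{N,J}(q_N)^s}
$$
for $s>0$. The first limit exists \cite{Pan}. We call $I_0$ the quenched rate
and $I_1$ the annealed rate.

The coupled replica method of Franz, Parisi and Virasoro \cite{FPV} predicts
$I_0(q)\simeq\A\,(|q|-\qe)^3$, whereas $I_1$ is the easier quantity to
simulate. Billoire, Franz and Marinari \cite{BFM} pointed out that
exponentially rare samples might separate the two. They found the two averages
numerically consistent, and went on to test the cubic law on the annealed one.

Here we ask whether the amplitude of the cubic law depends on how the disorder
is averaged. One might expect that it does not, since near $\qe$ a rare sample
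has very little to gain. In fact it does, throughout the spin glass phase. Let
$x$ be the break point of the Parisi function, so that the Parisi measure has
mass $1-x$ at $\qe$. It is known that $0<x<2-\sqrt2$ \cite{Lo}.

\begin{theorem}
Let the couplings be independent, and either standard Gaussian or uniform on
$\{\pm1\}$. For every $\beta>1$ and $s>x$ there are $c,\delta_0>0$, depending
on $\beta$ and $s$, such that
\begin{equation}\label{main}
I_s(q)\le I_0(q)-c\,\delta^3\qquad\text{if } |q|=\qe+\delta,\quad
0<\delta<\delta_0 .
\end{equation}
Moreover $\limsup_{\delta\to0}I_s(q)/I_0(q)<1$. Both statements apply in
particular to the annealed rate, $s=1$.
\end{theorem}

The comparison requires the quenched rate to a precision $o(\delta^3)$, so we
derive on the way that
\begin{equation}\label{quenched}
I_0(q)=\A\,\delta^3+o(\delta^3),\qquad \A=\frac{2\beta^4(1-x)^2}{3(4-x^2)} .
\end{equation}
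This is the solution of \cite{FPV}, evaluated without expanding in $T_c-T$.

The quenched rate is bounded by Talagrand's two-replica interpolation
\cite{Ta}. Ben Arous and Jagannath \cite{BJ} expressed it through Panchenko's
formula for vector spins \cite{Pan2}. Du and Huang \cite{DH} found the overlap
law at $T_c$ on the scale $N^{-1/3}$. On the role of rare samples, the closest
works are those of Parisi and Ricci-Tersenghi \cite{PR}, who saw numerically
that they dominate a tail on the de Almeida--Thouless line, and of Monthus and
Garel \cite{MG}, who contrasted typical and averaged distributions, with
explicit results for the spherical model. We know of no proof in the literature
that the two rates differ just beyond $\qe$ in the Ising spin glass phase.

The proof has two parts, because $P_{N,J}$ is a ratio of partition functions.
For the numerator we build a path of magnetizations that runs from the origin
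to an equilibrium state and slightly beyond. The constrained pair lives at its
end. We then shift a finite number of Gaussian coordinates of $J$ so as to
favor the last stretch of the path. The harder part is to show that the
denominator does not profit from the shift, although the equilibrium states are
only marginally stable. The reason is that a configuration can use the last
stretch cheaply only if it has followed the whole path, and then its
self-overlap is too large.

The path comes from the optimization algorithms of Subag and Montanari
\cite{Su,Mo,EMS}, with Gaussian conditioning as in \cite{Bo}. The free energy
around a magnetization is treated in the spirit of \cite{CPS}. The shift
imitates the potential well behind the right tail of the Tracy--Widom law
\cite{RRV}. The bound on the denominator starts from the stochastic control
form of the Parisi functional \cite{AC,Mou}.

\section{Large Deviations of Two Replicas for $|q|>\qe$}\label{S2}

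By symmetry we take $q=\qe+\delta$, with $\delta$ small. The letters $C,c$ and
the symbols $O(\cdot)$ denote constants and bounds that depend only on $\beta$,
unless we say otherwise. The couplings are Gaussian until the end of section
\ref{S3}.

Adding a constant to the energy, we write the weight as $e^{H(\sigma)}$ with
$H(\sigma)=\frac\beta2\,\sigma\cdot G\sigma$. Here $G$ is a GOE matrix, with
variance $1/N$ off the diagonal and $2/N$ on it. We put
$\langle\sigma,\sigma'\rangle=\sigma\cdot\sigma'/N$. Then
$P_{N,J}(q_N)=Z_2/Z^2$, where
$$
Z=\sum_\sigma e^{H(\sigma)},\qquad
Z_2=\sum_{\langle\sigma^1,\sigma^2\rangle=q_N}e^{H(\sigma^1)+H(\sigma^2)} .
$$

\paragraph{The Parisi solution.}
For a function $\gamma\ge0$ of bounded variation on $[0,1]$, let $\Phi$ solve
$$
\partial_t\Phi+\tfrac{\beta^2}2\big(\Phi_{yy}+\gamma\,\Phi_y^2\big)=0,\qquad
\Phi(1,y)=\log2\cosh y,
$$
and set ${\cal P}(\gamma)=\Phi(0,0)-\frac{\beta^2}2\int_0^1t\gamma\,dt$. Given
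a Brownian motion $W$, let
$$
dX_t=\beta^2\gamma(t)\Phi_y(t,X_t)\,dt+\beta\,dW_t,\quad X_0=0,\qquad
\Gamma(t)=\E\,\Phi_y(t,X_t)^2 .
$$
We write $\E$ for the average over $W$ and $\|\cdot\|$ for the corresponding
$L^2$ norm. The $y$-derivatives of $\Phi$ are bounded, $\Phi_y(t,X_t)$ is a
martingale, and \cite{AC,EMS}
\begin{equation}\label{ito}
\Gamma'=\beta^2\,\E\Phi_{yy}^2,\qquad
\Gamma''=\beta^4\,\E\big[\Phi_{yyy}^2-2\gamma\Phi_{yy}^3\big],\qquad
\frac{\delta{\cal P}}{\delta\gamma(t)}=\frac{\beta^2}2\big(\Gamma(t)-t\big).
\end{equation}

From now on $\gamma$ is the distribution function of the Parisi measure, so
that $N^{-1}\log Z\to p={\cal P}(\gamma)$. Then $\Phi$ is even in $y$,
$|\Phi_y|\le1$ and $0<\Phi_{yy}\le1$. We use three results of Lopatto
\cite[Theorems 1.1 and 1.2, Propositions 3.1 and 4.1]{Lo}.
\begin{itemize}
\item[(a)] The Parisi measure has support $[0,\qe]$ with $0<\qe<1$, and
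$x=\gamma(\qe-)$ lies in $(0,2-\sqrt2)$. By the optimality condition,
$\Gamma(t)=t$ on $[0,\qe]$.
\item[(b)] The function $\Psi=\log\Phi_{yy}$ satisfies
$-2\le\Psi_y\le-2\gamma\Phi_y$ for $y\ge0$, and $|\Psi_{yy}|\le2$.
\item[(c)] For $t>0$ the density of $X_t$ is $e^{\gamma(t)\Phi(t,y)}$ times an
even log-concave function.
\end{itemize}

For $t\ge\qe$ we have $\Phi=\log2\cosh y+\frac{\beta^2}2(1-t)$. Write
$m=\tanh X_t$, $v=1-m^2$ and $w=1-x$. Letting $t\uparrow\qe$ in (\ref{ito}), we
obtain from (a) that at $t=\qe$
\begin{equation}\label{marg}
\beta^2\E v^2=1,\qquad 4\,\E m^2v^2=2x\,\E v^3,\qquad
\kappa:=\beta^4\E v^3=\frac{2\beta^2}{2+x} .
\end{equation}
Thus $\A=\beta^2\kappa w^2/[3(1+w)]$.

For $t\ge\qe$, (c) and an integration by parts give $\E[\phi'+m\phi]\ge0$ for
$\phi=mv^2$. This says that $3\,\E m^2v^2\le\E v^3$, so
$\Gamma''\le-\frac23\beta^4\E v^3$. Therefore
\begin{equation}\label{stab}
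1-\Gamma'(t)\ge c\,(t-\qe)_+\quad\text{on }[0,1],\qquad
\Gamma(t)<t\quad\text{for }t>\qe .
\end{equation}
The last inequality is trivial for $t>1$, if $X$ is continued with $\gamma=1$.

\paragraph{The coupled replica bound.}
Talagrand's bound \cite{Ta} states that
$\lim N^{-1}\overline{\log Z_2}\le2{\cal P}(\tilde\gamma)$ whenever the
function equal to $\tilde\gamma/2$ on $[0,q)$ and to $\tilde\gamma$ on $[q,1]$
is a distribution function. Put $\alpha=\delta/(1+w)$. We take $\tilde\gamma=x$
on $[\qe,\qe+\alpha)$, $\tilde\gamma=2$ on $[\qe+\alpha,q)$, and
$\tilde\gamma=\gamma$ elsewhere. Then $\tilde\gamma=\gamma-K'$, where $K$ is
the tent function on $[\qe,q]$ with peak $w\alpha$ at $\qe+\alpha$.

Let $\Phi^\lambda$, $X^\lambda$, $\Gamma_\lambda$ correspond to
$\gamma-\lambda K'$, for $0\le\lambda\le1$. On $[\qe,q]$ the difference
$\Phi^\lambda-\Phi$ and each of its $y$-derivatives are $O(\delta)$.
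Integrating the equation over this interval, and using $\int K'=0$, we see that
they are $O(\delta^2)$ at $t=\qe$. The equation is unchanged below $\qe$, so
the drifts there also differ by $O(\delta^2)$, and
$X^\lambda_{\qe}-X_{\qe}=O(\delta^2)$. Hence
$\Gamma_\lambda'(\qe)=1+O(\delta^2)$. By (\ref{ito}) and (\ref{marg}),
$\Gamma_\lambda''=2\kappa(\lambda K'-w)+o(1)$ on $[\qe,q]$. It follows that
\begin{align*}
{\cal P}(\tilde\gamma)-p
&=\frac{\beta^2}2\int_0^1d\lambda\int K\,(\Gamma_\lambda'-1)\,dt\\
&=\beta^2\kappa\int\Big(\frac{K^2}2-w(t-\qe)K\Big)dt+o(\delta^3)
=-\frac{\A}2\delta^3+o(\delta^3),
\end{align*}
and so
\begin{equation}\label{GT}
I_0(q)\ge\A\,\delta^3-o(\delta^3).
\end{equation}

\paragraph{A path of magnetizations.}
We now define a martingale $dM_t=a_t\,dW_t$ with $\E a_t^2=1$, so that
$\E M_t^2=t$. On $[0,\qe]$ we take $M_t=\Phi_y(t,X_t)$, for which
$a_t=\beta\Phi_{yy}(t,X_t)$.

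Beyond $\qe$ we write $v=1-M^2$ and first solve
$dM=\beta v\,[1+w\beta^2(t-\qe)v]\,dW$. By It\^o's formula and (\ref{marg}),
the smooth function $\E M_t^2$ has first derivative $1$ and second derivative
$-2w\kappa+2w\kappa=0$ at $\qe$. We make a deterministic change of time so that
$\E M_t^2=t$. On a fixed interval to the right of $\qe$ this gives
$a_t=\beta v_t\,[c_1(t)+c_2(t)v_t]\ge0$, with smooth coefficients
$$
c_1=1+O\big((t-\qe)^2\big),\qquad c_2=w\beta^2(t-\qe)+O\big((t-\qe)^2\big).
$$
Put $b(t)=\E a_t\in[0,1]$. For $\qe\le t\le q$, It\^o's formula and Gronwall's
lemma give
\begin{equation}\label{cont}
\begin{gathered}
\beta^2\E v_t^2=1-2w\kappa(t-\qe)+O(\delta^2),\qquad b'(t)=-\beta x+O(\delta),\\
\|a_t-\beta\Phi_{yy}(t,X_t)\|\le C\delta .
\end{gathered}
\end{equation}

Let $S(m)$ be the entropy of a spin with mean $m$. The TAP free energy along
the path is
$$
{\cal T}(t)=\beta\int_0^tb+\E S(M_t)+\frac{\beta^2}4(1-t)^2 .
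$$
At $t=\qe$ we have $S(M)=\log2\cosh X-MX$, and
$$
\E\Phi(\qe,X)=\Phi(0,0)+\frac{\beta^2}2\int_0^{\qe}t\gamma,\qquad
\E MX=\beta\int_0^{\qe}b+\beta^2\int_0^{\qe}t\gamma .
$$
These identities give ${\cal T}(\qe)=p$. Since $S''=-1/v$ and $\E v_t=1-t$, we
have ${\cal T}'=-\frac12\E[(a_t-\beta v_t)^2/v_t]$ for $t>\qe$. Thus
\begin{equation}\label{tap}
{\cal T}(t)=p-\tfrac16\beta^2\kappa w^2(t-\qe)^3+O(\delta^4),\qquad
\qe\le t\le q .
\end{equation}

We stop the path at $r=\qe+\alpha+C_1\delta^2$, and put $d=q-r$ and
$\nu=d/\E v_r^2$. By (\ref{cont}),
$$
\beta^2\E(v_r+\nu v_r^2)^2=1+2\kappa\,[d-w(r-\qe)]+O(\delta^2).
$$
We fix the constant $C_1$ so large that
\begin{equation}\label{sub}
\beta^2\E(v_r+\nu v_r^2)^2\le1 .
\end{equation}

\paragraph{The sample seen from the path.}
Take times $0=t_0<\dots<t_n=r<t_{n+1}$, with steps $\Delta_k=t_k-t_{k-1}$, and
set
$$
z_k=\frac{W_{t_k}-W_{t_{k-1}}}{\sqrt{\Delta_k}}\quad(k\le n+1),\qquad
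u_k=\frac{M_{t_k}-M_{t_{k-1}}}{\sqrt{\Delta_k}}\quad(k\le n).
$$
The $u_k$ are orthonormal in $L^2$. One independent copy of $W$ per site turns
$z_k$, $u_k$, $M_r$ into vectors ${\bf z}_k$, ${\bf u}_k$, ${\bf m}$ of
$\mathbb R^N$. Let ${\bf e}_k$ be the Gram--Schmidt orthonormalization of the
${\bf u}_k$ for $\langle\cdot,\cdot\rangle$. Let $\Pi_k$ project on the
orthogonal complement of ${\bf e}_1,\dots,{\bf e}_k$.

With independent centered Gaussians $\xi_k$ of variance $2/N$, and an
independent GOE matrix $\tilde G$, define
\begin{equation}\label{G}
G=\frac1N\sum_{k=1}^n\Big[\xi_k\,{\bf e}_k{\bf e}_k^{\sf T}
+{\bf e}_k(\Pi_k{\bf z}_{k+1})^{\sf T}+(\Pi_k{\bf z}_{k+1}){\bf e}_k^{\sf T}
\Big]+\Pi_n\tilde G\,\Pi_n .
\end{equation}
This is exactly a GOE matrix. Indeed ${\bf e}_k$ is known at time $t_k$, while
${\bf z}_{k+1}$ is a standard Gaussian vector independent of the past. Backward
induction shows that, given the past at $t_k$, the terms of index at least $k$
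together with the last term form a GOE matrix compressed by $\Pi_{k-1}$.

For $\theta\in\mathbb R^n$ let $\Omega_\theta$ be the event
$\max_k|\xi_k-\theta_k|\le N^{-1/4}$. It is independent of the Brownian motions
and of $\tilde G$, and
\begin{equation}\label{cost}
N^{-1}\log{\rm Prob}(\Omega_\theta)\to-\tfrac14\sum_k\theta_k^2 .
\end{equation}
We always let $N\to\infty$ at fixed $\delta$, $(t_k)$ and $\theta$. In the
finite $N$ formulas below, $o(1)$ tends to zero in probability conditionally on
$\Omega_\theta$.

By the law of large numbers ${\bf e}_k-{\bf u}_k$ is negligible, and so is
$\langle{\bf z}_{k+1},{\bf u}_j\rangle$ for $j\le k$. Put
$\varphi_k(\sigma)=\langle\sigma,{\bf e}_k\rangle$, and let $\tilde H$ be the
Hamiltonian built from $\tilde G$. Then, uniformly in $\sigma$,
\begin{equation}\label{H}
\frac{H(\sigma)}N=\beta\sum_k\varphi_k(\sigma)\langle{\bf z}_{k+1},\sigma\rangle
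+\frac\beta2\sum_k\theta_k\varphi_k(\sigma)^2
+\frac{\tilde H(\Pi_n\sigma)}N+o(1).
\end{equation}

Let $b_k$ be the mean of $b$ on the $k$-th step, so that
$\E[z_kM_r]=\sqrt{\Delta_k}\,b_k$ for $k\le n$. The pair of replicas loses,
through the discretization, the energy
$$
{\cal E}=2\beta\Big(\int_0^rb-\sum_{k<n}\sqrt{\Delta_k\Delta_{k+1}}\,b_{k+1}\Big).
$$

\begin{proposition}\label{P1}
For small $\delta$, any partition and any $\theta$, conditionally on
$\Omega_\theta$,
$$
\frac1N\log Z_2\ge2p-\A\delta^3-C\delta^4+\beta\sum_k\theta_k\Delta_k
-{\cal E}-o(1).
$$
\end{proposition}

\begin{proof}
Given the Brownian motions, draw the pairs $(\sigma^1_i,\sigma^2_i)$
independently from
$$
\pi_m(\sigma^1,\sigma^2)=\tfrac14(1+m\sigma^1)(1+m\sigma^2)
\big(1+\nu\bar\sigma^1\bar\sigma^2\big),\qquad \bar\sigma^j=\sigma^j-m,
$$
with $m={\bf m}_i$. Call $\pi$ the product law. The two spins have mean $m$,
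and their covariance matrix $V$ has eigenvalues $v\pm\nu v^2$. The entropy of
$\pi_m$ is $2S(m)-\frac12\nu^2v^2+\frac23\nu^3m^2v^2+O(\nu^4)$.

We first show that $\tilde H$ can be annealed. The quantity
$$
{\cal L}=\int\exp\Big(\tilde H(\bar\sigma^1)+\tilde H(\bar\sigma^2)
-\frac{\beta^2N}4\sum_{j,l=1}^2\langle\bar\sigma^j,\bar\sigma^l\rangle^2\Big)d\pi
$$
is the density, with respect to the GOE, of the planted matrix
$\tilde G+\frac\beta N\sum_j\bar\sigma^j(\bar\sigma^j)^{\sf T}$. Write $\E^*$
for the planted average. We use the replica symmetric formula for finite rank
estimation. It is proved in \cite{LM} for identically distributed rows, and
\cite[Theorem 1.1]{CMX} covers independent bounded rows. It reads
$$
\lim\frac1N\E^*\log{\cal L}
=\max_{\Lambda\succeq0}\Big\{\psi(\Lambda)-\frac{{\rm Tr}\,\Lambda^2}{4\beta^2}\Big\}.
$$
Here $\Lambda$ is a $2\times2$ matrix. With $z$ standard Gaussian in
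$\mathbb R^2$, $\psi(\Lambda)$ is the relative entropy of the observation
$\Lambda^{1/2}\bar\sigma+z$ with respect to $z$, given $m$ and averaged over
$m=M_r$.

One has $\nabla\psi=\frac12{\sf E}(\Lambda)$, where ${\sf E}(\Lambda)$ is the
second moment matrix of the posterior mean of $\bar\sigma$. This matrix is
bounded, and it increases with $\Lambda$, because a weaker observation is a
noisy version of a stronger one. Suppose that a maximizer has top eigenvalue
$\beta^2t>0$, with unit eigenvector $e$. Stationarity in this eigenvalue gives
\begin{equation}\label{fix}
t=e\cdot{\sf E}(\Lambda)e\le e\cdot{\sf E}(\beta^2t\,\Id)\,e ,
\end{equation}
and in particular $t\le C$.

At $\delta=0$ the two spins are independent given $m$, and the posterior mean
of each has the law of $\tanh X_{\qe+t}$. So
${\sf E}(\beta^2t\,\Id)=(\Gamma(\qe+t)-\qe)\Id$ in that case. The matrix
${\sf E}(\beta^2t\,\Id)$ and its first two $t$-derivatives are continuous in
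$(\delta,t)$, being averages of polynomials in posterior moments. For small
$\delta$ and $t$ its second derivative is therefore at most $-c\,\Id$. At $t=0$
it vanishes, and its derivative is $\beta^2\E V^2\preceq\Id$ by (\ref{sub}).
This excludes (\ref{fix}) for $0<t\le t_*$, with $t_*$ independent of $\delta$.
Continuity and (\ref{stab}) exclude it for $t_*\le t\le C$ when $\delta$ is
small. Hence $\E^*\log{\cal L}=o(N)$.

Let ${\cal S}$ be the set of pairs for which
$$
\langle\bar\sigma^j,{\bf u}_k\rangle,\qquad
\langle\bar\sigma^j,{\bf z}_k\rangle,\qquad
\langle\bar\sigma^j,\bar\sigma^l\rangle,\qquad -N^{-1}\log\pi(\sigma^1,\sigma^2)
$$
are close to their limits. We let the tolerance vanish so slowly that
$\pi({\cal S})\to1$. Let ${\cal L}_{\cal S}$ be the part of ${\cal L}$ that
comes from ${\cal S}$, and fix $\eta>0$.

With planted probability tending to one, the planted pair is in ${\cal S}$ and
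${\cal L}\le e^{\eta N}$. In other words, the GOE average of
${\cal L}_{\cal S}1_{\{{\cal L}\le e^{\eta N}\}}$ tends to one. Consequently
${\cal L}_{\cal S}\ge\frac12$ with GOE probability at least
$\frac14e^{-\eta N}$. Now $\log{\cal L}_{\cal S}$ is a $C\sqrt N$-Lipschitz
function of standard Gaussians, and $\eta$ is arbitrary. Gaussian concentration
gives $N^{-1}\log{\cal L}_{\cal S}\ge-o(1)$.

On ${\cal S}$ we have $\varphi_k(\sigma^j)=\sqrt{\Delta_k}+o(1)$, and
$\Pi_n\sigma^j$ is within $o(\sqrt N)$ of $\bar\sigma^j$. The overlap is
$r+d+o(1)=q+o(1)$. Flipping $o(N)$ spins makes it exactly $q_N$, and changes
energies and entropies by $o(N)$ because $G$ has bounded norm. By (\ref{H}),
\begin{align*}
\frac1N\log Z_2\ge{}&2{\cal T}(r)+\frac{\beta^2d^2}2-\frac{\nu^2}2\E v_r^2
+\frac23\nu^3\,\E M_r^2v_r^2\\
&+\beta\sum_k\theta_k\Delta_k-{\cal E}-C\delta^4-o(1).
\end{align*}
Since $d=w\alpha+O(\delta^2)$, equations (\ref{marg}), (\ref{cont}) and
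(\ref{tap}) show that the first line is, up to $O(\delta^4)$,
$$
2p-\beta^2\kappa\Big(\frac{w^2\alpha^3}3+w\alpha d^2-\frac{xd^3}3\Big)
=2p-\frac{\beta^2\kappa w^2(1+w)^2\alpha^3}3=2p-\A\delta^3 .\qedhere
$$
\end{proof}

Take $\theta=0$ and equal steps of vanishing length. Then ${\cal E}\to0$ and
$\Omega_0$ is typical. Proposition \ref{P1}, the concentration of $\log Z_2$
and (\ref{GT}) prove (\ref{quenched}).

\section{Annealed versus Quenched Averages}\label{S3}

Proposition \ref{P1} shows that a positive $\theta$ increases $Z_2$. We must
now see how much $\theta$ the unconstrained system tolerates before $Z$
increases as well.

\paragraph{The free energy at fixed projections.}
For $\varphi$ in the unit ball of $\mathbb R^n$, put $Q=|\varphi|^2$ and
$Y=\beta\sum_k\varphi_kz_{k+1}$. Define
$$
\G(\varphi)=\inf_{\lambda\in\mathbb R^n}
\Big\{\E\,\Phi\Big(Q,Y+\sum_k\lambda_ku_k\Big)-\lambda\cdot\varphi\Big\}
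-\frac{\beta^2}2\int_Q^1t\gamma\,dt .
$$
Conditionally on $\Omega_\theta$ we have
\begin{equation}\label{Z}
\frac1N\log Z\le\sup_\varphi\Big\{\G(\varphi)
+\frac\beta2\sum_k\theta_k\varphi_k^2\Big\}+o(1).
\end{equation}

To see this, condition on the Brownian motions, fix $\varphi$ and $\lambda$,
and keep only the $\sigma$ with $|\varphi(\sigma)-\varphi|\le\eta$. All errors
in this paragraph vanish with $\eta$. The first term of (\ref{H}) is an
external field, given at each site by a copy of $Y$. We may add the field
$\sum_k\lambda_k{\bf u}_k$ if we subtract $N\lambda\cdot\varphi$.

The covariance of $\tilde H(\Pi_n\sigma)$ is $N\chi(\langle\sigma,\sigma'\rangle)$,
with $\chi(t)=\frac{\beta^2}2(t-Q)^2$. The function $\chi$ is convex on the
real line. The functions $\chi'$ and $t\chi'-\chi=\frac{\beta^2}2(t^2-Q^2)$
vanish at $Q$ and increase on $[Q,1]$. Guerra's interpolation \cite{Gu,Ta}
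therefore applies on our set of configurations, with the order parameter
$\gamma$ restricted to $[Q,1]$. At the decoupled end we drop the restriction on
$\sigma$, and the law of large numbers gives the expression in the definition
of $\G$. Gaussian concentration and a finite covering of the unit ball then
give (\ref{Z}).

The main estimate is the following.

\begin{proposition}\label{P2}
There is $c_0=c_0(\beta)>0$ with the following property for all small $\delta$.
Suppose that $\qe+\delta/4$ is a point of the partition, and that the steps
before it have length at most $h\le\delta/16$. Then, for every $\varphi$ in the
unit ball,
$$
\G(\varphi)\le p+h-c_0\,\delta^2\sum_{k:\ t_k>\qe+\delta/4}\varphi_k^2 .
$$
\end{proposition}

Its proof compares our path with a path driven by the same noise but with a
different amplitude. For a deterministic $f$ with $\int f^2\le1$, put
$\tau(t)=\int_0^tf^2$ and solve
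$$
dX^f_t=\beta f(t)\,dW_t+\beta^2\gamma(\tau)\Phi_y(\tau,X^f_t)\,d\tau,\qquad
X^f_0=0 .
$$
This is the Parisi diffusion run with the clock $\tau$. Set
$M^f_t=\Phi_y(\tau,X^f_t)$ and $a^f_t=\beta\Phi_{yy}(\tau,X^f_t)$. Then
$$
dM^f_t=f(t)\,a^f_t\,dW_t,\qquad \E(M^f_t)^2=\Gamma(\tau),\qquad
\E(a^f_t)^2=\Gamma'(\tau).
$$
The choice $f=1$ gives back $X$. The next lemma says that the local
susceptibilities at a single time remember the whole of $f$.

\begin{lemma}
For $\qe/2\le t\le1$ and $\int_0^tf^2\le1$,
$$
\|a^f_t-a^1_t\|^2\ge c\,\min_\pm\int_0^t(f\mp1)^2 .
$$
\end{lemma}

\begin{proof}
Call the minimum $\varepsilon^2$, and suppose that $\varepsilon>0$. Since
$a^{-f}=a^f$, we may assume that $\varepsilon^2=\int_0^t(f-1)^2$. The Parisi
equation gives
$$
\partial_t\Psi=-\tfrac{\beta^2}2\big(\Psi_{yy}+\Psi_y^2+2\gamma\Phi_y\Psi_y
+2\gamma\Phi_{yy}\big),
$$
which is bounded by (b). Hence $\Psi=-2|y|+O(1)$. It then follows from (a) and
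(b) that $|\Psi_y(t,y)|\ge c$ for $|y|\ge1$ and $t\ge\qe/2$. It is enough to
find an event of probability at least $c$ on which
\begin{equation}\label{goal}
|X_t|\le C,\qquad |\Psi(\tau(t),X^f_t)-\Psi(t,X_t)|\ge c\,\varepsilon .
\end{equation}

Suppose first that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is
chosen below. Put $\zeta=(f-1)/\varepsilon$, $B_s=\int_0^s\zeta\,dW$ and
$U=(X^f-X)/\varepsilon$. In this proof $s$ denotes a time in $[0,t]$. We have
$\int|f^2-1|\le2\varepsilon$, so $|\tau(s)-s|\le2\varepsilon$. As $\gamma$ is
monotone, also $\int|\gamma(\tau(s))-\gamma(s)|\,ds\le C\varepsilon$.
Subtracting the two equations gives
\begin{equation}\label{U}
U_s=\beta B_s+\beta^2\int_0^s\gamma\,\rho\,U\,ds'+O(1).
\end{equation}
The error bound is deterministic, and $\rho_s\in[0,1]$ is the mean of
$\Phi_{yy}(s,\cdot)$ between $X_s$ and $X^f_s$. By Gronwall's lemma,
$\sup|U|\le C(1+\sup|B|)$.

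Let $L$ be a large constant. For $\lambda\in[0,L]$ put
$k_\lambda(s)=\lambda s+2L\int_0^s\zeta$. The mean over $\lambda$ of
$e^{-2\beta|k_\lambda(s)|}$ is at most $\min\{1,C/(Ls)\}$. We can therefore
choose $\lambda$ such that
\begin{equation}\label{occ}
\int_0^te^{-2\beta|k_\lambda(s)|}\,ds+e^{-2\beta|k_\lambda(t)|}
\le C\,\frac{\log L}L .
\end{equation}
Let $\bar W=W-k_\lambda$, and consider the event that $|\bar W_s|\le3$ and
$|\int_0^s\zeta\,d\bar W|\le3$ for all $s\le t$. If $\bar W$ were a Brownian
motion, its probability would exceed $\frac12$ by Doob's inequality. By the
Cameron--Martin formula and the Cauchy--Schwarz inequality, its true
probability is at least $\frac14e^{-9L^2}$.

On this event $B_t\ge L-3$, $\sup|B|\le3L+3$ and
$X_s=\beta k_\lambda(s)+O(1)$. If $\varepsilon_0$ is small in terms of $L$,
then $\sup|X^f-X|\le1$, so that $\rho_s\le Ce^{-2\beta|k_\lambda(s)|}$. Now
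(\ref{U}) and (\ref{occ}) give $U_t\ge\beta L-C\log L$, and $|X_t|\ge2$ if $L$
is large. The difference in (\ref{goal}) is thus at least
$(cL-C\log L)\,\varepsilon$. We fix $L$ large and then $\varepsilon_0$, and
(\ref{goal}) follows.

Suppose next that $\varepsilon>\varepsilon_0$. The drifts are bounded, so the
difference in (\ref{goal}) is at least
$$
2\beta\,\Big|\,\big|\textstyle\int_0^tf\,dW\big|-|W_t|\,\Big|-C
=2\beta\min_\pm\Big|\int_0^t(f\pm1)\,dW\Big|-C .
$$
The last two Gaussian variables have variances in $[\varepsilon_0^2,4]$. After
a change of sign they are nonnegatively correlated, so both exceed any given
constant with probability bounded below. Removing the event that $|W_t|$ is
very large, we obtain (\ref{goal}) again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
We may assume that $\G(\varphi)$ is finite, and we call $D=p-\G(\varphi)$ the
deficit. Put $\varphi_0=0$, and let $f=\varphi_{k-1}/\sqrt{\Delta_k}$ on
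$(t_{k-1},t_k]$ for $1\le k\le n+1$. Then $Y=\beta\int f\,dW$ and
$\tau(t_{k+1})=\sum_{j\le k}\varphi_j^2$.

\medskip\noindent{\em Step 1: a small deficit forces the magnetization to be
close to $M^f$.}
Let $\Phi^*$ be the Legendre transform of $\Phi(Q,\cdot)$. The random variables
$|g|\le1$ known at time $t_{n+1}$ form a weakly compact convex set. By the
minimax theorem one of them satisfies
$$
\E[gu_k]=\varphi_k\quad\text{for all }k,\qquad
\G(\varphi)=\E[gY-\Phi^*(g)]-\frac{\beta^2}2\int_Q^1t\gamma\,dt .
$$
Let $g_t$ be the conditional mean of $g$ at time $t$, and set
$$
\hat X_t=\beta\int_0^tf\,dW+\beta^2\int_0^t\gamma(\tau)\,g_{t'}\,d\tau(t'),
\qquad \hat M_t=\Phi_y(\tau,\hat X_t).
$$
Variables without a time index are taken at $t_{n+1}$. The martingale property,
It\^o's formula and the bound $\Phi_{yy}\le1$ give, in this order,
\begin{align*}
\E[gY]&=\E[g\hat X]-\beta^2\int\gamma(\tau)\,\E g_t^2\,d\tau,\\
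\E\Phi(Q,\hat X)&=\Phi(0,0)+\frac{\beta^2}2\int\gamma(\tau)\,
\E\big[g_t^2-(g_t-\hat M_t)^2\big]d\tau,\\
g\hat X-\Phi^*(g)&\le\Phi(Q,\hat X)-\tfrac12(g-\hat M)^2 .
\end{align*}
Combining them, we find
\begin{equation}\label{def}
D\ge\frac{\beta^2}2\int\gamma(\tau)\Big[\E g_t^2-\tau
+\|g_t-\hat M_t\|^2\Big]d\tau+\frac12\|g-\hat M\|^2 .
\end{equation}

Let ${\cal U}$ be the span of the $u_k$. For $t_k\le t\le t_{k+1}$,
\begin{equation}\label{bessel}
\E g_t^2-\tau(t)\ge\E g_{t_k}^2-\sum_{j\le k}\varphi_j^2
={\rm dist}(g_{t_k},{\cal U})^2 .
\end{equation}
So every term in (\ref{def}) is nonnegative, and $D\ge0$. Gronwall's lemma
gives $\sup|\hat X-X^f|\le C\int\gamma(\tau)|g_t-\hat M_t|\,d\tau$. With
(\ref{def}) this yields $\|g-M^f\|^2\le CD$. Taking conditional means,
\begin{equation}\label{close}
\|g_t-M^f_t\|^2\le CD\qquad\text{for all }t .
\end{equation}

For $t\le r$ define the mismatch between the two paths,
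\begin{equation}\label{mu}
\mu(t)=1-\E[a^f_ta_t]=\tfrac12\|a^f_t-a_t\|^2
+\tfrac12\big(1-\Gamma'(\tau(t))\big)\in[0,1].
\end{equation}
If $\mu_k$ is its mean on the $k$-th step, then
\begin{equation}\label{proj}
\E[M^fu_k]=(1-\mu_k)\,\varphi_{k-1} .
\end{equation}

\medskip\noindent{\em Step 2: a small mismatch beyond $\qe$ forces a deficit.}
Let $\eta$ be a small constant, and let ${\cal B}$ be the set of
$t\in[\qe+\delta/8,r]$ with $\mu(t)\le\eta\delta$. We claim that
\begin{equation}\label{bad}
\int_{\cal B}d\tau\le CD/\delta^2 .
\end{equation}
Suppose that ${\cal B}$ is not empty, and let $t^*$ be its largest point. Put
$e(t)=\int_0^t(f-1)^2$. We may change $\varphi$ into $-\varphi$, which affects
neither $\G$ nor $\mu$. The Lemma, (\ref{cont}), (\ref{stab}) and (\ref{mu})
then give, for small $\delta$,
$$
e(t^*)\le C\eta\delta,\qquad \tau(t^*)\le\qe+C\eta\delta .
$$
Every interval $I\subset[0,t^*]$ thus satisfies
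\begin{equation}\label{clock}
\tfrac12|I|-C\eta\delta\le\int_Id\tau\le2|I|+C\eta\delta .
\end{equation}
Take $I=[\qe,t^*]$. If $\eta$ is small we obtain
\begin{equation}\label{lag}
\int_{\cal B}d\tau\le3\delta,\qquad \tau(\qe)\le\qe-\delta/32 .
\end{equation}
It remains to show that this lag of the clock forces $D\ge c\delta^3$.

For $t_k\le\qe$ we have $\E(M^f_{t_k})^2=\tau(t_k)$, by (a) and (\ref{lag}).
Therefore (\ref{proj}) gives
$$
{\rm dist}(M^f_{t_k},{\cal U})^2
=\sum_{j\le k}\varphi_{j-1}^2\big[1-(1-\mu_j)^2\big]\ge\int_0^{t_k}\mu\,d\tau .
$$
On $[\qe/2,\qe]$ we have $a=a^1$, and $e$ is small. The Lemma gives
$\mu(t)\ge c\,e(t)$ on this interval.

Let $\delta\le\ell\le\qe/2$ and $t\in[\qe-\ell/4,\qe]$. The last grid point
before $t$ is at least $\qe-\ell/2$. We use (\ref{bessel}), (\ref{close}),
(\ref{clock}) for $I=[\qe-\ell,\qe-\ell/2]$, and the monotonicity of $e$, and
find
$$
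\E g_t^2-\tau(t)\ge c\,\ell\,e(\qe-\ell)-CD .
$$
For these $t$ we have $\gamma(\tau(t))\ge\gamma(\qe/8)>0$, by (\ref{clock}) and
(a). Inserting the last bound in (\ref{def}), and using (\ref{clock}) once
more, we get
$$
e(\qe-\ell)\le CD/\ell^2 .
$$
Cut $[0,\qe]$ at the points $\qe-2^j\delta$ with $2^j\delta\le\qe/2$, and apply
the Cauchy--Schwarz inequality on each piece. This gives
$$
\frac\delta{32}\le\qe-\tau(\qe)\le2\int_0^{\qe}|1-f|
\le C\sqrt\eta\,\delta+C\sum_{j\ge0}\sqrt{\frac D{2^j\delta}} .
$$
We now fix $\eta$ small. Then $D\ge c\delta^3$, and (\ref{bad}) follows from
(\ref{lag}).

\medskip\noindent{\em Step 3: a mismatch damps the projections.}
Put $\epsilon_k=\varphi_k-(1-\mu_k)\varphi_{k-1}$. By (\ref{close}),
(\ref{proj}) and Bessel's inequality, $\sum_k\epsilon_k^2\le CD$. Since
$(\varphi_k-\epsilon_k)^2\le(1-\mu_k)\varphi_{k-1}^2$, we have
$$
\mu_k\varphi_{k-1}^2\le\varphi_{k-1}^2-\varphi_k^2+2\varphi_k\epsilon_k .
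$$
There are at least $\delta/(16h)$ grid points in $[\qe+\delta/8,\qe+\delta/4]$.
One of them, $t_{k_0}$, therefore has $\varphi_{k_0}^2\le16h/\delta$. Let
$$
\omega=\sum_{k\ge k_0}\varphi_k^2=\int_{t_{k_0}}^rd\tau+\varphi_n^2 .
$$
Summing over $k>k_0$ and using (\ref{bad}), we obtain
$$
\eta\delta\Big(\omega-\frac{CD}{\delta^2}\Big)
\le\int_{t_{k_0}}^r\mu\,d\tau+\varphi_n^2\le\frac{16h}\delta+C\sqrt{D\omega} .
$$
Hence $\omega\le C(D+h)/\delta^2$, which is the assertion.
\end{proof}

\paragraph{The rare samples.}
Fix $s>x$. We choose the partition to be fine everywhere except in one window,
where the steps are long enough for a shift to pay. Choose $L$ such that
\begin{equation}\label{L}
\tfrac38\beta^2(s-x)L^4\ge\beta\pi^2L^2+2 .
\end{equation}
Let $n_0=\lceil C_2/\delta\rceil$, where $C_2$ depends on $\beta$ and $s$. The
window starts at $\qe+\delta/4$ and consists of $n_0-1$ steps, of lengths
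$$
\frac{L^2}{n_0^2}\,\sin^2\frac{\pi j}{n_0},\qquad j=1,\dots,n_0-1 .
$$
We take $\theta_k=2s\beta\Delta_k$ in the window and $\theta_k=0$ elsewhere.

If $C_2$ is large, the total length $L^2/(2n_0)$ of the window is less than
$\delta/8$. The window then ends before $r$, which exceeds $\qe+\delta/2$. We
can also ensure that $\frac\beta2\theta_k\le c_0\delta^2$ for every $k$. Each
of the two remaining intervals of $[0,r]$ is cut into equal steps of length at
most $h$. By (\ref{Z}) and Proposition \ref{P2},
\begin{equation}\label{nogain}
\frac1N\log Z\le p+h+o(1)\qquad\text{conditionally on }\Omega_\theta .
\end{equation}
Thus the unconstrained system gains nothing from the shift.

Let $\Sigma=3L^4/(8n_0^3)$ be the sum of $\Delta_k^2$ over the window. The pair
gains $\beta\sum_k\theta_k\Delta_k=2s\beta^2\Sigma$, while the cost
(\ref{cost}) of the shift is $s^2\beta^2\Sigma$. To bound the discretization
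loss we rewrite it as
$$
\frac{\cal E}\beta=\Delta_1b_1+\Delta_nb_n+\sum_{k<n}\Delta_k(b_k-b_{k+1})
+\sum_{k<n}b_{k+1}\big(\sqrt{\Delta_{k+1}}-\sqrt{\Delta_k}\big)^2 .
$$
As $h\to0$ only the window and its two ends contribute, because $b$ is
continuous. There (\ref{cont}) gives
$b_k-b_{k+1}\le\frac12(\beta x+C\delta)(\Delta_k+\Delta_{k+1})$. Consecutive
values of $\sqrt{\Delta_k}$ differ by at most $\pi L/n_0^2$ in the limit. Hence
$$
\limsup_{h\to0}{\cal E}\le\beta^2(x+C\delta)\Sigma+\beta\pi^2L^2/n_0^3 .
$$

We bound $\overline{P_{N,J}(q_N)^s}$ from below by the contribution of
$\Omega_\theta$. Proposition \ref{P1}, (\ref{cost}) and (\ref{nogain}) give,
after letting $h\to0$,
$$
-I_s(q)\ge-\A\delta^3-C\delta^4+\beta^2(s-x-C\delta)\,\Sigma
-\frac{\beta\pi^2L^2}{n_0^3} .
$$
By (\ref{L}) the last two terms add up to at least $n_0^{-3}$ when $\delta$ is
small. This is a fixed positive multiple of $\delta^3$. Comparing with
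(\ref{GT}) proves (\ref{main}), and (\ref{quenched}) gives the statement about
the ratio. The Theorem is proved for Gaussian couplings.

\paragraph{Binary couplings.}
The simulations of \cite{BFM} use $J_{ij}=\pm1$. We pass to this case by
replacing one coupling at a time, as is usual for the free energy \cite{CH}. As
a function of a single coupling, $\log P_{N,J}(q_N)$ has $j$-th derivative
$O(N^{-j/2})$ for $j=1,2,3$. Each replacement therefore changes its mean by
$O(N^{-3/2})$.

Now let $F$ be $P_{N,J}(q_N)^s$, again as a function of that coupling. With
constants depending on $s$,
$$
|F''(0)|\le CN^{-1}F(0),\qquad |F'''(y)|\le CN^{-3/2}F(0)\,e^{C|y|/\sqrt N}.
$$
For either law the mean of $F$ is $F(0)+\frac12F''(0)+O(N^{-3/2})F(0)$. Each
replacement thus multiplies the averaged moment by $1+O(N^{-3/2})$. After all
replacements, both $\overline{\log P_{N,J}}$ and $\log\overline{P_{N,J}^s}$
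have changed by $O(\sqrt N)$. So $I_0$ and $I_s$ are the same for the two laws,
and the proof is complete.

\section{Conclusions}

We have shown that at every temperature $0<T<T_c$, and just beyond $\qe$, the
averaged overlap distribution decays more slowly than that of a typical sample.
The difference appears already at the leading, cubic order. Since
$N^{-1}\log P_{N,J}$ concentrates exponentially around $-I_0$, the average is
carried by exponentially rare samples. The two rates cannot be used in place of
each other as $N\to\infty$. This need not conflict with the data of \cite{BFM},
since an average over a finite set of samples misses those that are rare
enough.

The mechanism rests on the break point. A window of long steps loses
$\beta^2x\Sigma$ in the energy of the pair. For the moment of order $s$ it
earns $\beta^2s\Sigma$, after paying for the rarity of the sample. The balance
is favorable for the ordinary average because $x<1$. The equilibrium free
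energy of these samples is not raised, because a configuration that uses the
window pays either for a mismatch of local susceptibilities or for a clock that
lags behind the path.

Our constant $c$ is not explicit. We have not proved a lower bound of order
$\delta^3$ on $I_1$, nor have we treated overlaps far from $\qe$. The exact
annealed amplitude, and the smallest $s$ for which the amplitude departs from
$\A$, remain to be found.

\end{document}
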